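# A Short Proof of the Rabinovich–Wigderson Bound on the Convergence Rate of a Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Rabinovich and Wigderson bounded the time that an infinite-population genetic algorithm needs to nearly maximize a linear function on binary strings. This note derives their theorem from one inequality, which describes the growth of the product of the bit expectations. The proof is self-contained and uses no stages, variance estimates, or case distinctions. Under the original hypotheses it improves the bound from $70(n/\epsilon)\log(1/\delta\epsilon)$ to $\frac{16}{15}(n/\epsilon)\ln(1/\delta)$, which is optimal up to a constant factor. Short proofs of their lower bounds on the growth of two systems on the integers are also given.

## 1. INTRODUCTION

A genetic algorithm (GA), in the sense of Holland [5], improves a population of candidate solutions by alternating two operations. Mating recombines the solutions, and selection shifts weight toward the fitter ones. For an infinite population this is a deterministic nonlinear system, and one asks how soon its average fitness comes close to the optimum.

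Rabinovich and Wigderson [12] answered this question for linear fitness functions on binary strings. Their general result [12, Theorem 3.9] is the subject of this note. Its proof first sets aside the positions with small coefficients. A perturbed logistic recurrence then brings each remaining bit expectation up to $\frac12$. From there a variance estimate gives a second recurrence, this time for the average fitness. The details of solving the two recurrences are omitted there. We are not aware of a later simplification.

The proof below follows a single quantity, the product of the bit expectations. Up to a small loss, every generation multiplies this product by at least the ratio of the optimal fitness to the average fitness. Since the product never exceeds 1, the ratio cannot stay large for long.

The idea has several predecessors. Haldane [4] and Kimura [6] related the total fitness deficit incurred while a favorable gene spreads to the logarithm of its initial frequency. Similar telescoping is standard for multiplicative weights algorithms [8]. Chastain, Livnat, Papadimitriou, and Vazirani [2] connected those algorithms with sexual evolution under weak selection. Meir and Parkes [9] extended the connection to arbitrary selection strength and correlated populations. The regret bounds in these two papers, which compare each gene with its best allele, are the closest in method to ours. For independent bits the effect of selection on bit expectations is classical (see, e.g., Mühlenbein [10]); Lewis-Pye and Montalbán [7] study a related additive model. What is added here is the observation that the losses at the separate positions multiply into a bound on the average fitness, while nonnegativity alone disposes of the correlations.

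The proof occupies Sections 3.1 and 3.2, and Section 3.3 shows that the resulting bound is tight. Section 4, which is independent of Section 3, reproves the growth bounds [12, Theorems 4.8 and 5.6]. We do not revisit the results of [12] on balanced distributions or on mating without selection. For the latter on binary strings, see Rabani, Rabinovich, and Sinclair [11] and Caputo, Labbé, and Lacoin [1].

## 2. SOME DEFINITIONS

The notation is that of [12]. A *population* is a finitely supported probability distribution $p$ on a set of types. Each type $l$ has a *fitness* $f(l)\ge 0$, and $\mathrm{Av}(p)=E_p(f)$ is the *average fitness*.

When $\mathrm{Av}(p)>0$, the *fitness operator* is given by $W(p)_l=f(l)p_l/\mathrm{Av}(p)$. Thus, for every function $g$ on the types,

$$E_{Wp}(g)=\frac{E_p(fg)}{\mathrm{Av}(p)}. \tag{1}$$

Taking $g=f$ and using $E_p(f^2)\ge E_p(f)^2$ gives the familiar fact, going back to Fisher [3], that

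$$\mathrm{Av}(Wp)\ge \mathrm{Av}(p). \tag{2}$$

A *mating operator* $M$ is specified by a random rule that produces a child from two parents. The population $Mp$ is the distribution of the child when the parents are drawn independently from $p$. The GA with $r$ matings per generation is

$$p(t+1)=WM^r p(t),$$

and $\mathrm{Av}(t)$ stands for $\mathrm{Av}(p(t))$.

## 3. LINEAR FITNESS ON BINARY STRINGS

Here the types are the strings $s\in\{0,1\}^n$. Mating is *bitwise independent*: at each position, a separate fair coin decides which parent supplies the child's bit. The fitness is

$$f(s)=A+\sum_i a_is_i,$$

assumed nonnegative and not identically zero. Let $L=\max f$.

Exchanging the symbols 0 and 1 at a position does not affect the mating rule. So, as in [12], we name the symbols in such a way that all $a_i\ge0$. Then $A\ge 0$ and $L=A+\sum_i a_i$. The hypothesis that the initial bit expectations lie in $[\delta,1-\delta]$ is unaffected by this renaming.

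### 3.1. A Basic Fact about the Mating Operator

Given $p$, let $e_i=E_p(s_i)$, and let $N$ be the distribution with independent bits having these same expectations. Put $\theta=2^{-r}$. The following is a convenient form of the well-known halving of covariances (cf. [12, Corollary 3.5]).

**Claim 3.1.** *The operator $M$ preserves the bit expectations, and hence the average fitness. For every polynomial $g$ of degree at most 2 in the bits,*

$$E_{M^rp}(g)=\theta\,E_p(g)+(1-\theta)\,E_N(g).$$

*Proof.* Each bit of the child is copied from a parent with distribution $p$, which gives the first assertion. Two distinct bits come from the same parent with probability $\frac12$, and from independent parents otherwise. Hence

$$E_{Mp}(g)=\tfrac12E_p(g)+\tfrac12E_N(g)$$

for $g=1$, $s_i$, and $s_is_j$, and so, by linearity, for all $g$ of degree at most 2. Mating leaves $N$ unchanged, so this identity can be iterated $r$ times. ∎

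### 3.2. The Rate of Convergence

Define $\Phi(p)=\prod_{i=1}^n e_i$.

**Lemma 3.2.** *If $\mathrm{Av}(p)>0$, then*

$$\Phi(WM^rp)\ \ge\ (1-\theta)^n\,\frac{L}{\mathrm{Av}(p)}\,\Phi(p).$$

*Proof.* Write $\mu=\mathrm{Av}(p)$, and let $e_i'$ be the bit expectations of $WM^rp$. The bits are independent under $N$, so

$$E_N(fs_i)=e_i\bigl(\mu+a_i(1-e_i)\bigr). \tag{3}$$

Apply (1), and then Claim 3.1 with $g=fs_i$, dropping the nonnegative term $\theta E_p(g)$:

$$e_i'=\frac{E_{M^rp}(fs_i)}{\mu}\ \ge\ (1-\theta)\,e_i\left(1+\frac{a_i(1-e_i)}{\mu}\right).$$

Now multiply over $i$. Since every $a_i(1-e_i)$ is nonnegative,

$$\prod_i\left(1+\frac{a_i(1-e_i)}{\mu}\right)\ \ge\ 1+\frac{\sum_i a_i(1-e_i)}{\mu}\ =\ \frac{L}{\mu}. \qquad ∎$$

**Theorem 3.3.** *Suppose that all bit expectations of $p(0)$ are at least $\delta>0$. Then, for every $t\ge1$,*

$$\mathrm{Av}(t)\ \ge\ L\,(1-\theta)^n\,\delta^{n/t}. \tag{4}$$

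*In particular, if $0<\epsilon<1$ and $r\ge4+\log_2(n/\epsilon)$, then*

$$\mathrm{Av}(t)\ge L(1-\epsilon)\qquad\text{whenever}\qquad t\ \ge\ \frac{16}{15}\cdot\frac n\epsilon\,\ln\frac1\delta .$$

*Proof.* We have $\mathrm{Av}(0)\ge\delta L>0$, and $\mathrm{Av}(t)$ is nondecreasing by (2) and Claim 3.1. Therefore $t$ applications of Lemma 3.2 give

$$1\ \ge\ \Phi(p(t))\ \ge\ \left(\frac{(1-\theta)^nL}{\mathrm{Av}(t)}\right)^{t}\delta^n,$$

which is (4). Under the additional hypotheses,

$$(1-\theta)^n\ge1-n\theta\ge1-\frac{\epsilon}{16},\qquad \delta^{n/t}\ge1-\frac nt\ln\frac1\delta\ge1-\frac{15\epsilon}{16},$$

and the product of these two bounds is at least $1-\epsilon$. ∎

This contains [12, Theorem 3.9]. That theorem has the same condition on $r$, assumes initial bit expectations in $[\delta,1-\delta]$, and reaches the same conclusion for $t\ge c\,(n/\epsilon)\log\frac1{\delta\epsilon}$, with a universal constant $c\le70$.

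### 3.3. A Matching Lower Bound

The dependence on $n$, $\epsilon$, and $\delta$ in Theorem 3.3 cannot be improved.

**Proposition 3.4.** *Let $0<\epsilon,\delta\le\frac14$ and $2^r\ge n$. Let $f(s)=A+\sum_is_i$ with $A=\frac n{2\epsilon}-n$, and let all bit expectations of $p(0)$ equal $\delta$. If $\mathrm{Av}(t)\ge L(1-\epsilon)$, then*

$$t\ \ge\ \frac1{16}\cdot\frac n\epsilon\,\ln\frac1\delta .$$

*Proof.* Consider one generation, in the notation of Lemma 3.2. Here $\mu\ge A\ge n/(4\epsilon)$ and $f\le\mu+n$. Thus $E_p(fs_i)\le e_i(\mu+n)$, while $E_N(fs_i)\le e_i(\mu+1)$ by (3). By (1) and Claim 3.1,

$$e_i'\ \le\ e_i\left(1+\frac{n\theta+1}{\mu}\right)\ \le\ e_i\exp(8\epsilon/n).$$

Since $L(1-\epsilon)=A+n/2$, some bit expectation at time $t$ must be at least $\frac12$. Hence $8\epsilon t/n\ge\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$. ∎

### 3.4. Two Further Remarks

The first remark concerns one-point crossover, for which an analogue of the theorem is indicated in [12, Section 3.5]. Let the cut be uniform on $\{0,\dots,n\}$. Bit expectations are again preserved, and two distinct bits come from the same parent with probability at most $n/(n+1)$. Iterating as in Claim 3.1 gives

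$$E_{M^rp}(s_is_j)\ge(1-\theta)\,e_ie_j\quad(i\neq j),\qquad\text{where now }\ \theta=\Bigl(\frac n{n+1}\Bigr)^r .$$

The coefficients of $f$ are nonnegative, so $E_{M^rp}(fs_i)\ge(1-\theta)E_N(fs_i)$, which is the inequality used in Lemma 3.2. Thus (4) holds with this $\theta$, and the time bound of Theorem 3.3 holds once $r\ge(n+1)\ln(16n/\epsilon)$.

The second remark concerns the symmetric case, where $f=\sum_is_i$, $r=1$, and $p(0)$ is invariant under permutations of the positions, with $\mathrm{Av}(0)>0$. The calculation of [12] for this case is Claim 3.1 with $g=f^2$. Indeed, symmetry is preserved, so with $\mu=\mathrm{Av}(t)$ we have $E_N(f^2)=\mu^2+\mu(1-\mu/n)$. Also $E_{p(t)}(f^2)\ge\mu^2$. By (1), $\mathrm{Av}(t+1)\ge\mu+\frac12(1-\mu/n)$. Consequently

$$n-\mathrm{Av}(t)\le\Bigl(1-\frac1{2n}\Bigr)^t\bigl(n-\mathrm{Av}(0)\bigr),$$

which gives [12, Theorem 3.6].

## 4. THE BINOMIAL AND THE UNIFORM SYSTEMS

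In the other two systems of [12], the types are the nonnegative integers, $f(l)=l$, and $r=1$. Let $S$ be the sum of the two parents. In the *binomial* system the child $Z$ has the binomial distribution with parameters $S$ and $\frac12$. In the *uniform* system it is uniform on $\{0,\dots,S\}$. The growth bounds are obtained in [12] through generating functions, but two conditional moments suffice.

**Theorem 4.1.** *Let $\mathrm{Av}(0)>0$. For every $t\ge0$, the binomial system satisfies*

$$\mathrm{Av}(t+1)\ge\mathrm{Av}(t)+\tfrac12,$$

*and the uniform system satisfies*

$$\mathrm{Av}(t+1)\ge\tfrac43\,\mathrm{Av}(t)+\tfrac13.$$

*Proof.* Let $\mu=\mathrm{Av}(t)$. Then $E(S)=2\mu$, and so $E(S^2)\ge4\mu^2$. In both systems $E(Z\mid S)=S/2$. Hence $E(Z)=\mu$, and $\mathrm{Av}(t+1)=E(Z^2)/\mu$ by (1). In the two systems, respectively,

$$E(Z^2\mid S)=\frac{S^2}4+\frac S4\qquad\text{and}\qquad E(Z^2\mid S)=\frac{S^2}3+\frac S6 .$$

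Take expectations and divide by $\mu$. ∎

The first inequality gives [12, Theorem 4.8]. The second strengthens [12, Theorem 5.6], where the growth factor is $\frac{10}9$ and the first three generations are excluded.

## 5. CONCLUSION

The convergence theorem depends on two properties of mating: it preserves bit expectations, and after enough rounds any two bits are likely to descend from independent ancestors. Given these, no individual bit needs to be followed over time. The gaps $a_i(1-e_i)$ add up to $L-\mathrm{Av}(p)$, and the product of the bit expectations accounts for all of them at once.

Like the original theorem, Theorem 3.3 uses about $\log_2(n/\epsilon)$ matings per generation. The argument does not decide whether one mating per generation gives the same rate for every linear fitness function.
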